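# *t*-Entropy Thresholding: A Quadratic Lower Bound for Exact Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy maximization is a standard way of splitting the $L$ gray levels of an image into $k$ classes. Chakraborty, Paul and Das proposed their *t*-entropy for this task and searched for the thresholds heuristically. This paper limits how fast an exact search can be. For $2\le k\le L/4$, we prove that every finite computation tree that finds optimal *t*-entropy thresholds must evaluate $\Omega(L^2)$ exponentials, logarithms, powers or inverse tangents. The bound is unconditional. It holds even if arithmetic is free and the inputs are rational with a unique optimum, and it is tight for $k=2$. In the same model, we solve the problem for the Shannon and Rényi entropies in $O(kL\log^2L)$ operations, improving the $O(kL^2)$ dynamic program. Finally, for rational parameters and $k$ proportional to $L$, we show that a truly subquadratic algorithm for any of the three entropies on integer histograms would give one for $(\min,+)$-convolution.

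## 1 Introduction

Thresholding is among the simplest methods of image segmentation. The gray levels are divided into intervals, and each pixel is labeled by the interval that contains its level. The intervals are often chosen to maximize a sum of entropies, and new entropies are commonly tested by substituting them into this sum. In this paper, we study the effect of such a substitution on the cost of finding the maximum.

### 1.1 A Brief History of Optimal Thresholding

Otsu (1979) chose thresholds by minimizing the within-class variance. This is weighted $k$-means on a line, and it can be solved in $O(kL)$ operations because its costs have the Monge property (see Grønlund et al., 2017).

Kapur et al. (1985) proposed maximizing the sum of the Shannon entropies of the classes, and Sahoo et al. (1997) used the Rényi entropy instead. For $k=2$, prefix sums solve both problems in $O(L)$ operations. For larger $k$, the best earlier bound known to us is the $O(kL^2)$ dynamic program of Luessi et al. (2009). More recently, Hegazy and Gabr (2026) gave an $O(L^3)$ dynamic program that also selects the number of thresholds.

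Chakraborty et al. (2021) introduced the *t*-entropy
$$H_c(\boldsymbol p)=\sum_i p_i\tan^{-1}\big(p_i^{-c}\big)-\frac\pi4,\qquad c>0 .$$
They used it in Kapur's criterion, optimized by Differential Evolution. With $c=0.1$, they reported better segmentations than with the Shannon, Rényi and Tsallis entropies.

Lower bounds for exact real computation have a separate history. Rabin (1972) and Ben-Or (1983) bounded the depth of computation trees, and Grigoriev and Vorobjov (1996) allowed transcendental gates. Such arguments count constraints, components or faces, and typically give bounds of order $L$ or $L\log L$ for problems like ours. Shamos and Yuval (1976) used the branching of analytic functions to bound the number of square roots needed to compute a numerical value. We borrow the idea of examining a corner from Rabin, and the idea of branching from Shamos and Yuval. Table 1 places our results beside the earlier bounds.

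**Table 1: Real Operations Needed for Exact Thresholding**

| Criterion | Classes | Earlier or immediate bound | This paper |
|---|---|---|---|
| Otsu | any $k$ | $O(kL)$ | – |
| Shannon, Rényi, Tsallis | $k=2$ | $O(L)$ | – |
| Shannon, Rényi | any $k$ | $O(kL^2)$ | $O(kL\log^2L)$ |
| *t*-Entropy | $k=2$ | $O(L^2)$ | $\Omega(L^2)$ |
| *t*-Entropy | $3\le k\le L/4$ | $O(L^3)$ | $\Omega(L^2)$ |

**Motivation.** A gray level of mass $x$, in a class of mass $Q$, carries Shannon information $\log Q-\log x$. The two masses separate, so most of the work can be reused when a threshold moves. The quantity $\tan^{-1}(Q^c/x^c)$ does not separate, and exhaustive search recomputes it for every level and every threshold.

This alone is no lower bound. An algorithm only has to name the best thresholds, and it may discard most candidates by rough estimates. We therefore construct a manifold of histograms on which linearly many candidates tie. We show that its derivatives encode quadratically many independent inverse tangents, and that an algorithm which is correct near the manifold must pay for them.

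Our main contributions are the following.

- For every $c>0$ and $2\le k\le L/4$, exact *t*-entropy thresholding by a finite computation tree needs $\Omega(L^2)$ function evaluations (Theorem 2). For two classes, exhaustive search is thus optimal in this model up to a constant factor.
- For the Shannon and Rényi entropies, $O(kL\log^2L)$ real operations suffice (Theorem 3). The *t*-entropy is therefore strictly harder whenever $2\le k=o(L/\log^2L)$.
- For all three entropies, with rational parameters and $k$ proportional to $L$, we give a reduction from $(\min,+)$-convolution (Theorem 4). It uses polynomially bounded integers and tolerates an inverse polynomial error.

## 2 Background

### 2.1 Histograms and Partitions

A *histogram* is a vector $\boldsymbol x\in(0,\infty)^L$; empty gray levels are deleted beforehand. A *$k$-partition* divides $\{1,\dots,L\}$ into $k$ nonempty intervals, called *classes*. Given an entropy $H$, we write $H(i,j]$ for the entropy of $(x_{i+1},\dots,x_j)$ after normalization. The *score* of a partition is the sum of the entropies of its classes. A $k$-partition of largest score is *optimal*.

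Besides $H_c$, we consider Shannon's entropy $-\sum p_i\log p_i$ and the Rényi entropy $\frac1{1-\alpha}\log\sum p_i^\alpha$, where $\alpha>0$ and $\alpha\ne1$. For each entropy we put $\eta(z)=H(z,1-z)$.

We have $H_c(\boldsymbol p)=\sum\phi(p_i)-\pi/4$, where $\phi(p)=\frac\pi2p-p\tan^{-1}|p|^c$. This function is $C^1$ on $\mathbb R$, and on $(0,1]$,
$$\phi''(p)=-\frac{cp^{c-1}\,[1+p^{2c}+c(1-p^{2c})]}{(1+p^{2c})^2}<0 .$$
Hence $\eta(0)=0$ and $\eta'>0$ on $(0,\frac12)$. The same holds for the other two entropies.

### 2.2 Computation Trees

A *computation tree* is a finite rooted tree that acts on real inputs. Each internal node does one of the following:

1. It introduces a real constant, or applies $+,-,\times$ or $\div$ to earlier values.
2. It branches on the sign of an earlier value.
3. It computes $e^v$, $\tan^{-1}v$, $\log v$ or $v^r$ from an earlier value $v$. Here $r$ is a real constant, and the last two operations require $v>0$.

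Nodes of the third kind are called *evaluations*. Each leaf carries an answer. A deterministic program with these real operations unrolls into such a tree whenever its running time is bounded by a function of $L$. As usual, there is no floor operation on reals.

### 2.3 Definable Sets

A set or function is *definable* if it is first-order definable in the real field expanded by $\exp$ and by all analytic functions restricted to compact boxes. All the operations above are definable. This structure is o-minimal (van den Dries and Miller, 1994). We use four standard consequences (van den Dries, 1998, Chapters 3, 4 and 7).

- **D1.** A definable set has finitely many connected components, each definable.
- **D2.** A definable set with empty interior is nowhere dense. If $N\subset\mathbb R^d\times\mathbb R^e$ is such a set, so is the set of $w$ for which the fiber $N_w=\{z:(w,z)\in N\}$ has nonempty interior.
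- **D3.** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
- **D4.** Let $f$ be definable on $O\times(0,1)$, where $O$ is nonempty and open, and let $r\ge1$. Then $f$ is $C^r$ on $O'\times(0,\epsilon_0)$ for some open box $O'\subset O$ and some $\epsilon_0>0$.

For an analytic map $\zeta$ on a ball $W\subset\mathbb R^d$, let $K(\zeta)$ be the field generated over $\mathbb R$ by the coordinates $w_i$, the components of $\zeta$, and all their partial derivatives. We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb R$.

## 3 Definition and Properties of the Hard Histograms

In this section and the next, the entropy is $H_c$ for an arbitrary $c>0$.

### 3.1 Formulation of the family

**Definition 1.** Let $k,m\ge2$, $n\ge1$ and $L=2(k-1)+2m+n$. Divide a histogram, from left to right, into the following blocks:

- $k-1$ *anchor pairs*, with splits $y_1,\dots,y_{k-1}$;
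- $m$ *candidate pairs*, with splits $z_1,\dots,z_m$;
- $n$ single entries $u_1,\dots,u_n$.

A pair of mass $s$ and split $z$ consists of the entries $sz$ and $s(1-z)$. Let $s_b$ be the mass of the $b$-th block. Let $\tau_j$ be the $k$-partition whose classes begin at the $k-1$ anchor pairs and at the $j$-th candidate pair. Its score is denoted by $\Phi_j$, and the masses of its last two classes by $T_j$ and $Q_j$, in this order.

We use the coordinates
$$w=(s_1,\dots,s_{k-1},\ y_1,\dots,y_{k-1},\ Q_1,\dots,Q_m,\ u_1,\dots,u_n,\ z_1),\qquad z=(z_2,\dots,z_m).$$
The map $(w,z)\mapsto\boldsymbol x$ is polynomial, and it is a diffeomorphism from an open subset of $\mathbb R^L$ onto $(0,\infty)^L$.

### 3.2 Properties of the family

We first show that all $m$ candidates can be optimal at once.

**Property 1.** (Ties) *There are open balls $W,Z$, with $W\times Z$ in the coordinate domain, and an analytic map $\zeta:W\to Z$ such that:*

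1. *on $W\times Z$, every optimal $k$-partition is one of $\tau_1,\dots,\tau_m$;*
2. *on the graph of $\zeta$, we have $\Phi_1=\dots=\Phi_m$, and the Jacobian of $(\Phi_j-\Phi_1)_{j\ge2}$ with respect to $z$ is invertible.*

*Proof.* Put $\sigma_b=s_{b+1}/s_b$. Divide the entries of a class by the mass of the first block that it meets. This shows that its normalized entries are rational functions of $\sigma$ and the splits, with no pole at $\sigma=0$. Since $\phi$ is $C^1$, every score extends to a $C^1$ function near the point
$$\sigma=0,\qquad y_1=\dots=y_{k-1}=\tfrac12,\qquad z_1=\dots=z_m=\tfrac14 .$$

When $\sigma=0$, a class whose first two entries form a pair has the entropy of that pair. Every other class has entropy $0$. At the point above, the largest score is therefore $(k-1)\eta(\frac12)+\eta(\frac14)$, and it is attained exactly by $\tau_1,\dots,\tau_m$. Moreover, $\Phi_j-\Phi_1=\eta(z_j)-\eta(z_1)$ when $\sigma=0$, so the Jacobian is $\eta'(\frac14)I$.

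The implicit function theorem gives a nearby point with all $\sigma_b>0$ at which the $\Phi_j$ are equal. By continuity, the Jacobian is still invertible there and all other partitions are still strictly worse. The scores are analytic near this positive histogram, so the analytic implicit function theorem gives $W$, $Z$ and $\zeta$. ∎

The next property needs a lemma. All lemmas are proved in Appendix A.

**Lemma 1.** *On any open ball of positive values of $(Q_1,\dots,Q_m,u_1,\dots,u_n)$, the $mn$ functions $\theta_{jl}=\tan^{-1}(Q_j^c/u_l^c)$ are algebraically independent over $\mathbb R$.*

**Property 2.** (Transcendence) $\operatorname{trdeg}K(\zeta)\ge m(n-2m-4)-L$.

*Proof.* Substitute $z=\zeta(w)$, so that every quantity is a function on $W$. The entries $x_l$ and the masses $T_j,Q_j$ lie in $K(\zeta)$. Form a field $K'$ by adjoining:

- the $L+2m$ powers $x_l^c$, $T_j^c$ and $Q_j^c$;
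- for each $j$, the $2m+2$ inverse tangents in $\Phi_j$ that belong to entries of the last anchor pair or of the candidate pairs.

Then
$$\operatorname{trdeg}K'\le\operatorname{trdeg}K(\zeta)+L+2m^2+4m. \tag{1}$$
We have $\partial v^c=cv^c\,\partial v/v$ and $\partial\tan^{-1}v=\partial v/(1+v^2)$. Hence $K'$ is closed under partial differentiation, and it contains the first derivatives of every $\theta_{jl}$.

Fix $j$ and choose $i\ne j$. The partitions $\tau_i$ and $\tau_j$ share their first $k-2$ classes, so the identity $\Phi_j=\Phi_i$ gives
$$\sum_{l=1}^n\frac{u_l}{Q_j}\theta_{jl}-\sum_{l=1}^n\frac{u_l}{Q_i}\theta_{il}\in K'.$$
Apply $\partial^2/\partial u_l\partial Q_j$. Every term in which a $\theta$ is differentiated lies in $K'$, and the only other term is $-\theta_{jl}/Q_j^2$. Thus $K'$ contains every $\theta_{jl}$. Lemma 1 gives $\operatorname{trdeg}K'\ge mn$, and the result follows from (1). ∎

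## 4 Application to Image Segmentation: A Lower Bound for the *t*-Entropy

We now relate $K(\zeta)$ to the cost of an algorithm. The algorithm may be wrong, or even undefined, on the graph of $\zeta$. We therefore approach the graph from a region where the algorithm is correct, using the classical barrier method (Fiacco and McCormick, 1968).

### 4.1 The Cost of Resolving a Tie

**Lemma 2.** *Let $f_\epsilon(a)$ be a definable map of $(a,\epsilon)\in O\times(0,1)$, where $O$ is nonempty and open. Suppose that $f_\epsilon$ converges pointwise to a smooth map $f_0$ as $\epsilon\to0$. For each $r\ge1$, there is an open box in $O$ on which $f_\epsilon$ is $C^r$ for all small $\epsilon$, and on which its derivatives of order at most $r$ converge pointwise to those of $f_0$.*

**Theorem 1.** *Let $W\subset\mathbb R^d$ and $Z\subset\mathbb R^{m-1}$ be open balls, and put $L=d+m-1$. Let $\Phi_1,\dots,\Phi_m$ be any analytic functions on $W\times Z$, and let $\zeta:W\to Z$ be an analytic map satisfying part (2) of Property 1. Suppose that, on every point of a dense subset of $W\times Z$, a computation tree returns an index maximizing $\Phi_j$ and makes at most $q$ evaluations. Then*
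$$\operatorname{trdeg}K(\zeta)\le L+q .$$

*Proof.* **Step 1: the tie is a corner.** Fix a point of the graph of $\zeta$. For an index $j$, put $\Psi=(\Phi_j-\Phi_i)_{i\ne j}$, and let $A_j$ be its Jacobian in $z$ at this point. The matrix $A_j$ is invertible.

Shrink $W$ and $Z$ around the point, keeping $\zeta(W)\subset Z$. Then $\zeta$ is definable. Writing $h=z-\zeta(w)$, we may also assume that $\|\Psi(w,z)-A_jh\|_1\le\frac14\|A_jh\|_1$ on $W\times Z$, for every $j$.

Put $b_j=A_j^\top\boldsymbol 1$. If $j$ is optimal at $(w,z)$, then $\Psi\ge0$, and so
$$b_j\cdot h\ \ge\ \|\Psi\|_1-\tfrac14\|A_jh\|_1\ \ge\ \tfrac12\|A_jh\|_1 .$$
Hence there is $\kappa>0$ such that
$$b\cdot(z-\zeta(w))\ge\kappa\,|z-\zeta(w)|\quad\text{if } j\text{ is optimal at }(w,z)\text{ and }|b-b_j|<\kappa. \tag{2}$$

**Step 2: one path approaches the corner.** Modify the tree so that it first computes two quadratic polynomials that are positive exactly on $W$ and on $Z$, respectively. Let it also test the sign of every input and every computed value, and send illegal operations to a failure leaf. This adds no evaluations.

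A *cell* is a connected component of the interior of the set of points of $W\times Z$ that reach a given leaf. By D1 and D2, there are finitely many cells, and the set $N$ of points of $W\times Z$ in no cell has empty interior. Each cell meets the dense set, so its path is legal and has at most $q$ evaluations. By continuity, its answer is optimal throughout the cell.

By D2, the fiber $N_w$ has empty interior for all $w$ outside a nowhere dense set. For such $w$, the point $\zeta(w)$ lies in the closure of the fiber of some cell. There are finitely many cells, so D2 gives one cell $U$ and a ball $W'\subset W$ such that
$$\zeta(w)\in\overline{U_w}\qquad\text{for all }w\in W'. \tag{3}$$
Let $j$ be the answer on $U$.

**Step 3: a barrier for the cell.** Each value along the path is an analytic function on $U$ that vanishes either everywhere or nowhere. Let $v_1,\dots,v_M$ be those that vanish nowhere, and put $\beta=\sum_i v_i^{-2}$.

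We claim that the sublevel sets of $\beta$ in $U$ are compact. Let $a$ be a limit of points of $U$ along which $\beta$ is bounded. We argue by induction along the path that each value is analytic on a small ball around $a$, with the same sign there as on $U$.

- Divisors and arguments of logarithms and powers are among the earlier $v_i$. So the next operation is legal and analytic near $a$.
- If its result is some $v_i$, the bound on $\beta$ makes it nonzero at $a$. It therefore keeps its sign on a smaller ball.
- Otherwise, its result vanishes on an open subset of the ball, and hence on the whole ball.

Thus a ball around $a$ lies in $W\times Z$ and follows the same path. It meets $U$, so it lies in $U$. Since $U$ is bounded, the claim follows.

For $w\in W'$, $|b-b_j|<\kappa$ and $0<\epsilon<1$, the function $z\mapsto b\cdot z+\epsilon\beta(w,z)$ therefore attains its minimum on $U_w$. Let $z_\epsilon(w,b)$ be the lexicographically least minimizer; this map is definable. For any $z'\in U_w$, inequality (2) gives
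$$\kappa|z_\epsilon-\zeta(w)|\le b\cdot(z_\epsilon-\zeta(w))\le b\cdot(z'-\zeta(w))+\epsilon\beta(w,z').$$
Let $\epsilon\to0$, and then let $z'\to\zeta(w)$ using (3). We obtain $z_\epsilon(w,b)\to\zeta(w)$.

**Step 4: algebraic relations pass to the limit.** Let $R$ be the real algebra of functions on $U$ generated by the coordinates, the $v_i^{\pm1}$ and the $(1+v_i^2)^{-1}$. It is an integral domain containing $\beta$. By induction along the path, it is closed under partial differentiation. Its fraction field is generated by the $L$ coordinates and the results of at most $q$ evaluations, so it has transcendence degree at most $L+q$.

The minimizer satisfies
$$b=-\epsilon\nabla_z\beta(w,z_\epsilon).$$
Consider any open set on which $z_\epsilon$ is $C^1$; such sets exist by D4. Differentiating in $b$ shows that $J=\det\nabla_z^2\beta$ is nonzero at $(w,z_\epsilon)$. Differentiating in $w_i$ gives
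$$\partial_{w_i}z_\epsilon=-\big[(\nabla_z^2\beta)^{-1}\,\partial_{w_i}\nabla_z\beta\big](w,z_\epsilon).$$
By the chain rule and induction, every $w$-derivative of a component of $z_\epsilon$ is a fixed element of $R[1/J]$, evaluated at $(w,z_\epsilon)$. This element depends on neither $b$ nor $\epsilon$.

Now choose any $L+q+1$ of the generators of $K(\zeta)$. The corresponding elements of $R[1/J]$ satisfy a nonzero polynomial relation over $\mathbb R$. So the chosen generators satisfy this relation when $\zeta$ is replaced by $z_\epsilon$. By Lemma 2, we may let $\epsilon\to0$ on an open box of pairs $(w,b)$. The relation then holds for $\zeta$ on an open set, and by analyticity on the original ball $W$. Hence $\operatorname{trdeg}K(\zeta)\le L+q$. ∎

### 4.2 The Quadratic Lower Bound

**Theorem 2.** *Let $c>0$, $k\ge2$ and $L\ge2k+18$. Let $\mathcal D$ be a dense set of positive probability vectors of length $L$. Suppose a computation tree returns an optimal $k$-partition for $H_c$ on every input in $\mathcal D$. Then, on some input in $\mathcal D$, it makes at least*
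$$\frac{(L-2k-2)^2}{16}-2L-1$$
*evaluations.*

*Proof.* Put $D=L-2k-2\ge16$. Let $m\ge2$ be an integer nearest to $D/8$, and let $n=D+4-2m$. Then $L=2(k-1)+2m+n$, as in Definition 1.

Precede the tree by the map that sends $(w,z)$ to the normalized histogram. This map uses only arithmetic. It is open, so the preimage of $\mathcal D$ is dense in $W\times Z$. By Property 1, on this preimage the tree returns some $\tau_j$ that maximizes $\Phi_j$.

If the tree makes at most $q$ evaluations on $\mathcal D$, then Theorem 1 and Property 2 give
$$q+2L\ \ge\ m(D-4m)=\frac{D^2}{16}-4\Big(m-\frac D8\Big)^2\ \ge\ \frac{D^2}{16}-1. \qquad\blacksquare$$

**Corollary 1.** *For every $c>0$, exact two-class t-entropy thresholding has complexity $\Theta(L^2)$ in computation trees. This remains true for rational inputs with a unique optimal threshold.*

*Proof.* Exhaustive search takes $O(L^2)$ operations. For the lower bound, note that two distinct partitions disagree on whether some adjacent levels lie in the same class. Concentrating nearly all the mass equally on these two levels makes their scores differ. By analyticity, the scores differ on a dense open set. The rational inputs with a unique optimum are therefore dense, and Theorem 2 applies. ∎

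**Remark 1.** Every rational probability vector is the gray-level distribution of an image, so the hard inputs can be taken to be images. The proof gives no bound on their number of pixels.

**Remark 2.** Exactness is necessary. On $[0,1]$, a polynomial of degree $O(\log(1/\epsilon))$ approximates $\tan^{-1}$ within $\epsilon$. Prefix sums of the powers $x_l^{1+cr}$, for $r$ up to this degree, then give a two-class partition within $O(\epsilon)$ of the optimum in $O(L\log(1/\epsilon))$ operations.

## 5 Comparison with the Shannon and Rényi Entropies

We now show that the classical entropies have no quadratic barrier for any fixed $k$. Dynamic programming reduces the problem to $k-1$ rounds of the following task. Given numbers $f_i$ for $i_0\le i<L$, find for each $j$ with $i_0<j\le L$ an index attaining
$$\max_{i_0\le i<j}\ \{f_i+H(i,j]\}. \tag{4}$$
Here $f_i$ is the best score of the first $i$ levels with one class fewer.

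Let $P_i$, $S_i$ and $M_i$ be the sums of $x_l$, $-x_l\log x_l$ and $x_l^\alpha$ over $l\le i$. To each index $i$ we attach a point $A_i(s)$ that moves vertically with time $s>P_i$. To each $j$ we attach a query point $B_j$:
$$\begin{aligned}
\text{Shannon:}\quad&A_i(s)=\big(P_i,\ S_i-(s-P_i)[f_i+\log(s-P_i)]\big),&&B_j=(P_j,S_j);\\
\text{Rényi:}\quad&A_i(s)=\big(M_i,\ \operatorname{sgn}(1-\alpha)\,e^{(\alpha-1)f_i}(s-P_i)^\alpha\big),&&B_j=(M_j,0).
\end{aligned}$$
In the first case, the slope from $A_i(P_j)$ to $B_j$ equals $f_i+H(i,j]$. In the second, it equals $\operatorname{sgn}(\alpha-1)\exp\{(\alpha-1)(f_i+H(i,j])\}$. In both cases, (4) asks for the point of largest slope.

The motion of these points is restricted by the following lemma.

**Lemma 3.** *For $h<i<l$, there is a concave function $C_{hil}$ on $(P_l,\infty)$, computable in $O(1)$ operations, that is positive exactly when $A_i(s)$ lies strictly below the segment $A_h(s)A_l(s)$.*

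By the *hull* of a point set we mean the list of corners of its lower convex hull. If a vertical line separates two sets, the *bridge* is the edge of their joint hull that crosses this line. It can be found in $O(\log L)$ operations when the two hulls are stored in balanced search trees (Overmars and van Leeuwen, 1981). We track bridges through certificates, in the manner of Basch et al. (1999).

**Theorem 3.** *For Shannon's entropy and for every Rényi entropy, an optimal $k$-partition can be found in $O(kL\log^2L)$ time, if the operations of Section 2.2 have unit cost.*

*Proof.* It suffices to solve (4) in $O(L\log^2L)$ time. Build a balanced binary tree over the indices. Each node is an interval $I$, which we consider at the times $P_j$ with $j>\max I$.

**Step 1: hulls change rarely.** The two ends of $I$ are always on its hull. Any other $i\in I$ is on the hull exactly when $C_{hil}>0$ for all $h<i<l$ in $I$. By Lemma 3, these times form an intersection of intervals. So each index enters the hull at most once and leaves it at most once.

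**Step 2: recording the changes.** We process the nodes from the leaves upward. For each node $I$, we sweep through time and keep the hulls of its two children in search trees.

Let $u$ and $v$ be corners of the left and right hull, with neighbors $u^\pm$ and $v^\pm$ in those hulls. The pair $(u,v)$ is the bridge exactly when
$$C_{u^-uv}>0,\qquad C_{uvv^+}>0,\qquad C_{uu^+v}\le0,\qquad C_{uv^-v}\le0 .$$
Conditions involving a missing neighbor are omitted. For each of these concave functions, binary search over the times $P_j$ locates first its maximum and then the interval on which it is positive. So the next time at which a condition fails can be found in $O(\log L)$ operations.

An *event* is the initial time, a change of a child's hull, or such a failure. At each event, we update the search trees, recompute the bridge, and schedule the next failure. Every later event changes the hull of $I$ or of a child, so there are $O(|I|)$ events by Step 1.

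The hull of $I$ consists of the left corners up to $u$ and the right corners from $v$ onward. We list its changes by inspecting the changes of the children, and by walking between the old and new ends of the bridge. Apart from $O(1)$ corners per event, each corner visited has changed its status in $I$ or in a child. Thus the node costs $O(|I|\log L)$, and all nodes together cost $O(L\log^2L)$.

**Step 3: answering the queries.** We take $j$ in increasing order and keep, at each node, a pointer to its current bridge. The range $[i_0,j)$ is a union of $O(\log L)$ nodes. Consider one of them, with bridge $(u,v)$. All its points lie on or above the line $uv$, and $B_j$ lies to their right.

If $B_j$ is on or below this line, no point to the right of $u$ has a larger slope than $u$, and we descend to the left child. Otherwise, no point to the left of $v$ has a larger slope than $v$, and we descend to the right child. This finds a maximizer within the node in $O(\log L)$ steps. Each query therefore costs $O(\log^2L)$. ∎

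## 6 Application to Integer Histograms with Many Classes

The preceding results concern exact real arithmetic. When $k$ is large, there is also an obstacle at finite precision, and it applies to all three entropies.

**Theorem 4.** *Let $H$ be Shannon's entropy, a Rényi entropy of fixed rational order, or $H_c$ with fixed rational $c$. Let $n$ be sufficiently large. Suppose we are given three integer sequences $a^{(1)},a^{(2)},a^{(3)}$, indexed by $0,\dots,n$, with absolute values at most $A\ge1$.*

*In time $n\operatorname{polylog}(nA)$, one can construct a histogram of $O(n)$ positive integers, each at most $(nA)^{O(1)}$, with the following property. From any $(7n+14)$-partition whose score is within $1/(40An^2)$ of the optimum, one can read off in linear time a maximizer of*
$$a^{(1)}_{i_1}+a^{(2)}_{i_2}+a^{(3)}_{i_3}\qquad\text{subject to }i_1+i_2+i_3=n. \tag{5}$$

*Proof.* **Step 1: constants.** Let $g(r)$ be the entropy of the uniform distribution on $r$ points. It is strictly increasing, with $g(1)=0$ and $g(r)=o(r)$. For $0<\lambda<g(2)$, put
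$$\mu=\max_{r\ge1}\frac{g(r)-\lambda}{r}>0,\qquad \ell(r)=\mu r+\lambda-g(r)\ge0 .$$
The number $\mu$ is continuous and strictly decreasing in $\lambda$. Hence the values $\ell(r)$ are distinct for all but countably many $\lambda$. For such $\lambda$, the function $\ell$ has a unique zero $r_0\ge2$, and a unique minimizer $r_1$ among the integers not divisible by $r_0$. Since $\ell(r)\to\infty$, both facts survive a small change of $\lambda$, so we fix a rational $\lambda$ for which they hold.

We have $\ell(r_1)\le\ell(r_0+1)<\mu$. Choose a constant $\gamma>0$ such that:

- $\mu\ge\ell(r_1)+\gamma$;
- $\ell(r)\ge\gamma$ for $r\ne r_0$;
- $\ell(r)\ge\ell(r_1)+\gamma$ for every $r\ne r_1$ not divisible by $r_0$.

Put $N=r_0n+r_1$, $k=7n+14$, $\delta=n^{-2}$ and $\delta'=\delta/(10A)$.

**Step 2: an ideal histogram.** Each entry receives a weight and a *rank* in $\{0,1,2,3\}$. The *ideal entropy* of a class is the entropy of the normalized weights of its entries of highest rank.

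There is one segment for each sequence. Consecutive segments are divided by a *separator* of weight $1$ and rank $3$. The segment of a sequence $a$ has $N$ *peaks* of weight $1$ and rank $2$. Its gaps are numbered $0,\dots,N$, so that gap $e$ is preceded by $e$ of its peaks. Put $a_{n+1}=0$. For each $0\le e\le n$, we insert pairs of weights $(z,1-z)$ as follows:

- in gap $er_0$, two pairs, of ranks $1$ and $0$, each with $\eta(z)=\lambda+\delta$;
- in gap $er_0+r_1$, one pair of rank $1$, with $\eta(z)=\lambda+2\delta+\delta'(a_e-a_{e+1})$.

These gaps are distinct because $r_0\nmid r_1$. The *surplus* $\eta(z)-\lambda$ of each pair lies in $[\delta,3\delta]$. For large $n$, all these pairs exist, $\delta<\lambda$, and the total surplus is less than $\gamma/2$.

**Step 3: accounting.** Subtract $\lambda$ from the ideal entropy of each class of a $k$-partition. There are three kinds of classes.

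- A class with one separator contributes $-\lambda$. We call peaks that share a class with a separator *hidden*.
- A class with $r\ge1$ peaks and no separator, called a *group*, contributes $\mu r-\ell(r)$.
- A class inside a gap contributes the surplus of a pair if its entries of highest rank form that pair. We then say that the pair is *collected*. Otherwise, the class is *idle* and contributes $-\lambda$.

Define the *loss* of a segment as the sum of $\ell(r)$ over its groups, plus $\mu$ for each hidden peak. If the separators lie in different classes, the ideal score is
$$\lambda k+3\mu N-2\lambda-(\text{total loss})+(\text{collected surplus})-\lambda\,(\text{number of idle classes}). \tag{6}$$
If they share a class, we must add the constant $g(2)+\lambda$, but the middle segment then has loss $\mu N$.

Call a segment *regular* if it has $n$ groups of size $r_0$ and one of size $r_1$. Its loss is then $\ell(r_1)$. Since $r_0\nmid N$, every segment has a hidden peak or a group whose size is not divisible by $r_0$. By the choice of $\gamma$, a segment that is not regular has loss at least $\ell(r_1)+\gamma$.

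Suppose that, in a regular segment, $i$ groups precede the group of size $r_1$. The pairs that can be collected are those in the gaps $er_0$ with $e\le i$, and in the gaps $er_0+r_1$ with $e\ge i$. If all of them are collected and no class is idle, then the segment has
$$(n+1)+2(i+1)+(n-i+1)=2n+4+i$$
classes, and its collected surplus is $2\delta(n+2)+\delta'a_i$.

Call a partition *canonical* if all three segments are of this form. Counting the two separator classes, it has $k$ classes exactly when $i_1+i_2+i_3=n$, and every such triple occurs. Its ideal score is
$$C+\delta'\big(a^{(1)}_{i_1}+a^{(2)}_{i_2}+a^{(3)}_{i_3}\big)\ \ge\ C-0.3\,\delta,$$
where $C=\lambda k+3\mu N-2\lambda-3\ell(r_1)+6\delta(n+2)$.

For large $n$, (6) shows that a $k$-partition with a segment that is not regular scores at most $C-\gamma/2$. One with regular segments that misses a collectable pair, or has an idle class, scores at most $C+0.3\delta-\delta$. So the ideal optima are the canonical partitions that solve (5), and every other $k$-partition is worse by at least $\delta'$.

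**Step 4: integer entries.** Let $R$ be a large power of two. By bisection, compute each split to within $O(1/R)$ as a multiple of $1/R$. Replace an entry of weight $\omega$ and rank $h$ by the integer $\omega R^{h+1}$.

The weights are bounded below by a positive constant. So the distribution of every class is within $O(n/R)$, in $\ell_1$, of its ideal distribution. On $O(n)$ points, an $\ell_1$ change of size $\rho$ changes each of our entropies by at most $n^{O(1)}\rho^{\Omega(1)}$. Hence some $R=(nA)^{O(1)}$ brings every score within $\delta'/4$ of its ideal value.

A partition within $\delta'/4=1/(40An^2)$ of the true optimum is then within $3\delta'/4$ of the ideal optimum. It is therefore canonical, and the positions of its three groups of size $r_1$ solve (5). ∎

**Corollary 2.** *Fix an entropy as in Theorem 4, and ignore factors polylogarithmic in the input integers. If thresholding of integer histograms can be done for all $k$ in time $O(L^{2-\epsilon})$ for some $\epsilon>0$, then $(\min,+)$-convolution of length $n$ can be computed in time $O(n^{2-\epsilon'})$ for some $\epsilon'>0$.*

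*Proof.* Taking $a^{(3)}_i=-d_{n-i}$ in (5) decides whether $a^{(1)}_i+a^{(2)}_j\le d_{i+j}$ for all $i+j\le n$. Cygan et al. (2019, Theorem 2) show that this decision problem has a truly subquadratic algorithm if and only if $(\min,+)$-convolution has one. ∎

In particular, a running time of $O(k^{1-\epsilon}L)$ on integer histograms would have this consequence.

## 7 Conclusion

Replacing the logarithm by the inverse tangent changes the complexity of exact thresholding. For fixed $k$, the Shannon and Rényi criteria can be optimized in nearly linear time, whereas the *t*-entropy needs quadratically many evaluations in every computation tree. Boundedness is not the cause: the Tsallis entropy of order two is also bounded, and prefix sums optimize it in linear time when $k=2$.

The lower bound is tight for two classes. For $3\le k\le L/4$, a gap remains between $\Omega(L^2)$ and the $O(L^3)$ cost of dynamic programming. Closing this gap, and treating randomized algorithms, are natural next steps. Theorem 1 does not depend on the form of the entropy, so it may also apply to the other bounded concave information functions suggested by Chakraborty et al. (2021).

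## References

Basch, J., Guibas, L. J., and Hershberger, J. (1999). Data structures for mobile data. *Journal of Algorithms*, 31:1–28.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. In *Proc. 15th STOC*, 80–86.

Chakraborty, S., Paul, D., and Das, S. (2021). *t*-Entropy: A new measure of uncertainty with some applications. In *Proc. IEEE ISIT*. arXiv:2105.00316.

Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1). Theorem numbering as in arXiv:1702.07669.

Fiacco, A. V. and McCormick, G. P. (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley.

Grigoriev, D. and Vorobjov, N. (1996). Complexity lower bounds for computation trees with elementary transcendental function gates. *Theoretical Computer Science*, 157:185–214.

Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S., and Song, M. (2017). Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

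Hegazy, E. and Gabr, M. (2026). A dynamic programming framework for discovering count and values of multilevel image thresholding. arXiv:2605.27287.

Kapur, J. N., Sahoo, P. K., and Wong, A. K. C. (1985). A new method for gray-level picture thresholding using the entropy of the histogram. *Computer Vision, Graphics, and Image Processing*, 29:273–285.

Luessi, M., Eichmann, M., Schuster, G. M., and Katsaggelos, A. K. (2009). Framework for efficient optimal multilevel image thresholding. *Journal of Electronic Imaging*, 18:013004.

Otsu, N. (1979). A threshold selection method from gray-level histograms. *IEEE Transactions on Systems, Man, and Cybernetics*, 9:62–66.

Overmars, M. H. and van Leeuwen, J. (1981). Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23:166–204.

Rabin, M. O. (1972). Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences*, 6:639–650.

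Sahoo, P., Wilkins, C., and Yeager, J. (1997). Threshold selection using Renyi's entropy. *Pattern Recognition*, 30:71–84.

Shamos, M. I. and Yuval, G. (1976). Lower bounds from complex function theory. In *Proc. 17th FOCS*, 268–273.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Use the coordinates $X_l=u_l^c$ and $Y_j=Q_j^c$, in which
$$\theta_{jl}=\frac1{2\mathrm i}\log\frac{X_l+\mathrm iY_j}{X_l-\mathrm iY_j}.$$
These functions continue analytically along all paths in $\mathbb C^{m+n}$ that avoid the $2mn$ distinct hyperplanes $X_l\pm\mathrm iY_j=0$. There is a loop that winds once around $X_l+\mathrm iY_j=0$ and around no other hyperplane. It adds $\pi$ to $\theta_{jl}$ and leaves the other functions unchanged.

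A polynomial relation among the $\theta_{jl}$ is preserved by continuation. The polynomial therefore vanishes on a translate of $\pi\mathbb Z^{mn}$, and so it is zero. ∎

**Proof of Lemma 2.** We may shrink $O$ repeatedly, so it suffices to treat one real component and one first derivative $\partial$. By D4, assume that $f$ is $C^r$ on $O\times(0,\epsilon_0)$. By D3, the limit $G(a)=\lim_{\epsilon\to0}\partial f_\epsilon(a)$ exists in $[-\infty,\infty]$.

The definable set $\{G>\partial f_0\}$ is the union, over integers $\nu>1/\epsilon_0$, of the relatively closed sets
$$\{a\in O:\ \partial f_\epsilon(a)\ge\partial f_0(a)+1/\nu\ \text{ for all }0<\epsilon\le1/\nu\}.$$
If it had nonempty interior, then by Baire's theorem one of these sets would contain a box. Integrating along a segment of this box, in the direction of $\partial$, would contradict the convergence $f_\epsilon\to f_0$ at its endpoints. The set $\{G<\partial f_0\}$ is treated in the same way. By D2, both sets are nowhere dense, so $G=\partial f_0$ on some open box. ∎

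**Proof of Lemma 3.** Write $A_i(s)=(\xi_i,G_i(s))$. Choose $\vartheta\in(0,1)$ with $\xi_i=\vartheta\xi_h+(1-\vartheta)\xi_l$; it does not depend on $s$. The point $A_i(s)$ lies strictly below the segment exactly when
$$\Delta(s)=\vartheta G_h(s)+(1-\vartheta)G_l(s)-G_i(s)>0 .$$

For Shannon's entropy, $\xi_i=P_i$. The convexity of $P\mapsto1/(s-P)$ gives
$$\Delta''(s)=\frac1{s-P_i}-\frac{\vartheta}{s-P_h}-\frac{1-\vartheta}{s-P_l}\le0,$$
so we take $C_{hil}=\Delta$.

For the Rényi entropy, $G_i=\operatorname{sgn}(1-\alpha)\,a_i^\alpha$, where $a_i(s)=e^{(\alpha-1)f_i/\alpha}(s-P_i)$ is positive and affine. The function
$$C_{hil}=\operatorname{sgn}(1-\alpha)\Big\{\big[\vartheta a_h^\alpha+(1-\vartheta)a_l^\alpha\big]^{1/\alpha}-a_i\Big\}$$
has the same sign as $\Delta$. A weighted power mean is concave for $\alpha<1$ and convex for $\alpha>1$. Hence $C_{hil}$ is concave in both cases. ∎
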